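\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\renewcommand{\thecorollary}{\arabic{section}.\arabic{corollary}}
\renewcommand{\thedefinition}{\arabic{section}.\arabic{definition}}

\newcommand{\RZ}{\mathsf{Z}}
\newcommand{\RX}{\mathsf{X}}
\newcommand{\RY}{\mathsf{Y}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcF}{\mathcal{F}}
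\newcommand{\Tmax}{\mathcal{T}_{\max}}

\title{Critical Edges for Secret Key Agreement:\\ A Short Proof by Splitting and Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multiterminal secret key agreement without helpers or wiretapper's side information. A critical edge is an inclusion-wise minimal set of users who can raise the secrecy capacity by sharing new independent randomness. Chan, Al-Bashabsheh and Zhou proved that all critical edges of a source have equal size, and described them explicitly. Starting from the partition formula for the capacity, we give a short self-contained proof of both results. It rests on one data processing inequality, and needs neither the lattice of optimal partitions, nor the fundamental partition, nor an auxiliary submodular function on its blocks.
\end{abstract}

\section{Introduction}

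We work in the source model of Csisz\'ar and Narayan~\cite{CN04}. Each user $i$ in a finite set $V$ privately observes the component $\RZ_i$ of a discrete memoryless source $\RZ_V$. By talking over a public channel, all the users try to obtain a common key about which a listener with no side information learns almost nothing.

The best possible key rate is the \emph{secrecy capacity}. An upper bound on it was given in~\cite{CN04} and shown to be tight for this model in~\cite{CZ10}; see~\cite{PB26} for a recent proof. The resulting formula is
\begin{subequations}\label{eq:MMI}
\begin{align}
I(\RZ_V)&:=\min_{\mcP\in\Pi'(V)} I_{\mcP}(\RZ_V),\quad\text{where}\\
I_{\mcP}(\RZ_V)&:=\frac{\sum_{C\in\mcP}H(\RZ_C)-H(\RZ_V)}{|\mcP|-1}.
\end{align}
\end{subequations}
Here $\RZ_C:=(\RZ_i\mid i\in C)$, and $\Pi'(V)$ consists of the partitions of $V$ into at least two non-empty blocks. This quantity is studied in~\cite{MMI15} under the name \emph{multivariate mutual information (MMI)}. The partitions attaining the minimum are called \emph{optimal}.

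Chan, Al-Bashabsheh and Zhou~\cite{CAZ16} asked which sets of users can increase the MMI by sharing new independent randomness. They called the minimal such sets \emph{critical edges}. Their main theorem describes the critical edges through the maximal blocks of the optimal partitions, and shows that they all have one size.

The proof in~\cite[Appendix~B]{CAZ16} begins by importing the theorem that one optimal partition refines all the others~\cite[Theorem~5.2]{MMI15}, which comes from Narayanan's principal lattice of partitions~\cite{N91}. It then defines a zero-singleton-submodular function on the blocks of this \emph{fundamental partition}. It shows that the function is non-negative on non-empty sets, that its zero sets form an intersecting family, and that they correspond to the blocks of optimal partitions. From this it follows that two distinct maximal blocks that meet must cover $V$.

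In this work, we reach the last statement directly, by one split and one merge in an optimal partition. A single line of data processing justifies both operations. That line is the entropy form of Narayanan's inequality for uncrossing a set with a partition~\cite{N91,N97}, and is only the first step towards his lattice theorem. Our contribution is to show that this step suffices, so that the lattice theorem and the construction built on it can both be dropped. The results themselves are those of~\cite{CAZ16}, and our final elementary deductions about maximal blocks follow that paper.\footnote{The same authors continued the study in~\cite{CAZ18}, whose text we have not been able to consult. Our comparison is with the proof in~\cite{CAZ16}, the only one known to us. Uncrossing of two partitions is a standard technique; for recent uses in other problems, see~\cite{BCKS25} and~\cite[Lemma~2.2]{LSX26}.}

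\section{Motivation}

The argument can be seen on the source of~\cite[Example~4.2]{CAZ16}, where four users lie on a path and each adjacent pair shares an independent uniform bit:
\[
\RZ_1=\RX_a,\ \ \RZ_2=(\RX_a,\RX_b),\ \ \RZ_3=(\RX_b,\RX_c),\ \ \RZ_4=\RX_c.
\]
The numerator in \eqref{eq:MMI} counts the bits shared between different blocks. Hence the MMI is $1$ bit, and the optimal partitions are those into two or more intervals. Consider
\[
\mcP=\{\{1\},\{2,3\},\{4\}\}\quad\text{and}\quad \mcQ=\{\{1,2\},\{3,4\}\}.
\]
The blocks $A=\{2,3\}$ and $B=\{1,2\}$ meet, and both omit user~$4$. We would like an optimal partition with a block containing both.

It is natural to \emph{merge} the blocks of $\mcQ$ that meet $A$. This fails, because it produces the inadmissible partition $\{V\}$. The remedy is to first \emph{split} the block of user~$4$ along $\mcP$, which moves that user out of reach of the merge:
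\[
\mcQ\ \xrightarrow{\text{split}}\ \{\{1,2\},\{3\},\{4\}\}\ \xrightarrow{\text{merge}}\ \{\{1,2,3\},\{4\}\}.
\]
We will see that the same two moves work for every source.

\section{Problem formulation}

Throughout, $2\le|V|<\infty$, and $\RZ_V$ is any discrete source with finite entropy. All statements concern the quantity \eqref{eq:MMI}, so the details of the key agreement protocol play no role. The definitions are from~\cite{CAZ16}.

\subsection{Incremental secret key agreement}

\begin{definition}
Let $S\subseteq V$, and let $\RX$ be independent of $\RZ_V$ with $H(\RX)=\epsilon>0$. The \emph{incremented source} $\RZ_V^{S,\epsilon}$ has components $(\RZ_i,\RX)$ for $i\in S$ and $\RZ_i$ for $i\notin S$. The \emph{growth rate} of $S$ is
\begin{equation}
\rho_S^+:=\lim_{\epsilon\downarrow0}\frac{I(\RZ_V^{S,\epsilon})-I(\RZ_V)}{\epsilon}.
\end{equation}
The \emph{critical edges} are the inclusion-wise minimal sets $S$ with $\rho_S^+>0$.
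\end{definition}

\subsection{Decremental secret key agreement}

The reverse operation is needed only for Corollary~\ref{cor:excess}.

\begin{definition}
A non-empty $S\subseteq V$ is an \emph{edge} of $\RZ_V$ if, up to relabeling the values of each component, $\RZ_V=\RY_V^{S,a}$ for some source $\RY_V$ and $a>0$. Its \emph{loss rate} is
\begin{equation}
\rho_S^-:=\lim_{\epsilon\downarrow0}\frac{I(\RZ_V)-I(\RY_V^{S,a-\epsilon})}{\epsilon},
\end{equation}
and it is an \emph{excess edge} if $\rho_S^-=0$.
\end{definition}

\section{Main results}

Let $\Pi^*\subseteq\Pi'(V)$ be the set of optimal partitions. Among all blocks of all optimal partitions, let $\Tmax$ collect the inclusion-wise maximal ones. These are proper subsets that cover $V$, so there are at least two of them. For $\mcP\in\Pi'(V)$ and non-empty $S\subseteq V$, put
\begin{equation}
\sigma_{\mcP}(S):=\frac{|\{C\in\mcP\mid C\cap S\ne\emptyset\}|-1}{|\mcP|-1}\ \ge 0.
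\end{equation}
A direct calculation reduces the problem to the study of $\Tmax$.

\begin{theorem}[{cf.\ \cite[Theorem~4.1]{CAZ16}}]\label{thm:growth}
For non-empty $S\subseteq V$, we have $\rho_S^+=\min_{\mcP\in\Pi^*}\sigma_{\mcP}(S)$. For every $S\subseteq V$,
\begin{equation}\label{eq:positive}
\rho_S^+>0\iff S\not\subseteq C\text{ for all }C\in\Tmax,
\end{equation}
and this holds iff $I(\RZ_V^{S,1})>I(\RZ_V)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{sec:A}.
\end{proof}

The main theorem of~\cite{CAZ16} has a short form and a detailed form. The short form is the following.

\begin{theorem}[{\cite[Theorem~4.3]{CAZ16}}]\label{thm:size}
Any two critical edges of $\RZ_V$ have equal size. Hence each is a smallest set with positive growth rate.
\end{theorem}

The detailed form distinguishes two shapes of $\Tmax$.

\begin{lemma}[{\cite[Lemma~4.1]{CAZ16}}]\label{lem:T}
At least one of the following holds.
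\begin{enumerate}
\item[(i)] $\Tmax$ is an optimal partition, and every optimal partition refines it.
\item[(ii)] The non-empty sets $V\setminus C$, for $C\in\Tmax$, are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{theorem}[{\cite[Theorem~4.4]{CAZ16}}]\label{thm:crit}
In case (i), the critical edges are exactly the pairs of users from different members of $\Tmax$. In case (ii), they are exactly the sets formed by choosing one user from $V\setminus C$ for each $C\in\Tmax$. Their size is therefore $2$ in case (i) and $|\Tmax|$ in case (ii).
\end{theorem}

Theorem~\ref{thm:crit} contains Theorem~\ref{thm:size}. Both cases hold when $\Tmax$ is a partition into two blocks, and the descriptions then agree. Our only tool for Lemma~\ref{lem:T} is the following form of Narayanan's uncrossing step~\cite{N91,N97}.

\begin{proposition}\label{pro:sm}
Let $\mcP,\mcQ\in\Pi^*$ and $A\in\mcP$, and let $B_1,\dots,B_k$ be the blocks of $\mcQ$ that meet $A$.
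\begin{enumerate}
\item[(a)] \emph{Split.} Replacing $A$ in $\mcP$ by $A\cap B_1,\dots,A\cap B_k$ gives an optimal partition.
\item[(b)] \emph{Merge.} If some block of $\mcQ$ is disjoint from $A$, then replacing $B_1,\dots,B_k$ in $\mcQ$ by their union gives an optimal partition.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:B}, which proves Theorem~\ref{thm:crit}, Proposition~\ref{pro:sm} and Lemma~\ref{lem:T}.
\end{proof}

Although the proof does not use the fundamental partition, its existence follows at once from part (a). This also recovers the result on excess edges.

\begin{corollary}[{\cite[Theorem~5.2]{MMI15}, \cite[Theorem~4.2]{CAZ16}}]\label{cor:excess}
Some $\mcP^*\in\Pi^*$ refines every optimal partition. An edge $S$ of $\RZ_V$ has $\rho_S^-=\max_{\mcP\in\Pi^*}\sigma_{\mcP}(S)$, and is an excess edge iff it lies within a block of $\mcP^*$.
\end{corollary}
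\begin{proof}
See Appendix~\ref{sec:C}.
\end{proof}

\section{Computing the critical edges}

The auxiliary function of~\cite{CAZ16} is also used there to compute $\Tmax$. It can be avoided for that purpose too. We use, in this section only, the known fact that the MMI can be computed in strongly polynomial time from an oracle for the entropies $H(\RZ_C)$~\cite{NKI10,MMI15}. By Theorem~\ref{thm:growth}, we can then test in strongly polynomial time whether $\rho_S^+>0$.

By \eqref{eq:positive}, positive growth rate is inherited by supersets, and $\Tmax$ consists of the maximal sets with zero growth rate. One pass of greedy deletions from $V$ therefore finds a critical edge $S$, as in~\cite{CAZ16}. Likewise, one pass of greedy insertions extends any set with zero growth rate to a member of $\Tmax$.

Extend in this way each singleton, and each set $S\setminus\{i\}$ with $i\in S$. In case (i), the singletons yield every member of $\Tmax$. In case (ii), if $i$ is the user of $S$ in $V\setminus C$, then $C$ is the only member of $\Tmax$ containing $S\setminus\{i\}$, so again every member is found. Thus $O(|V|^2)$ tests determine $\Tmax$, and with it the description of all critical edges in Theorem~\ref{thm:crit}.

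\section{Conclusion}

We have reproved the characterization of critical edges in~\cite{CAZ16} directly from the definition of the MMI. Data processing shows that one optimal partition can be split or merged along another. A split followed by a merge shows that distinct maximal blocks that meet cover all the users, and the characterization follows. The only information inequality used is that conditioning does not increase entropy.

\appendices
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Proofs of basic properties}\label{sec:A}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The calculation is that of~\cite{CAZ16}. If $S=\emptyset$, the source is unchanged and all three conditions fail. Otherwise, the increment adds $\epsilon$ to $H(\RZ_C)$ when $C$ meets $S$, and nothing when it does not. Hence
\begin{equation}\label{eq:affine}
I_{\mcP}(\RZ_V^{S,\epsilon})=I_{\mcP}(\RZ_V)+\epsilon\,\sigma_{\mcP}(S).
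\end{equation}
For small $\epsilon$, the minimum of these finitely many affine functions is attained in $\Pi^*$, which gives the formula for $\rho_S^+$. Since $\sigma_{\mcP}(S)=0$ iff $S$ lies within a block of $\mcP$, we obtain \eqref{eq:positive}. Finally, all the slopes are non-negative, so the minimum at $\epsilon=1$ exceeds $I(\RZ_V)$ iff every optimal partition has positive slope.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{sec:B}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
In case (i), \eqref{eq:positive} says that $\rho_S^+>0$ iff $S$ meets two blocks of the partition $\Tmax$. In case (ii), it says that $\rho_S^+>0$ iff $S$ meets each of the disjoint sets $V\setminus C$. In each case the minimal such sets are the ones stated.
\end{proof}

The substance is to show that one of the two cases occurs.

\begin{proof}[Proof of Proposition~\ref{pro:sm}]
As in~\cite{MMI15}, put $h(C):=H(\RZ_C)-I(\RZ_V)$. For a non-empty family $\mcF$ of disjoint non-empty subsets of $V$, define
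\[
\delta(\mcF):=\sum_{C\in\mcF}h(C)-h\Bigl(\bigcup\mcF\Bigr).
\]
It has three properties.
\begin{enumerate}
\item If $\mcF$ partitions $V$, then $\delta(\mcF)\ge0$, with equality iff $\mcF$ is optimal or $\mcF=\{V\}$. This restates \eqref{eq:MMI}.
\item Subdividing one block of a partition into a family $\mcF$ adds $\delta(\mcF)$ to the value of $\delta$, by definition.
\item Shrinking a member $C$ of $\mcF$ to a non-empty subset $C'$ does not increase $\delta$. This is data processing: if $W$ is the union of the other members, then $\delta$ decreases by $H(\RZ_W|\RZ_{C'})-H(\RZ_W|\RZ_C)\ge0$.
\end{enumerate}
Let $\mcP'$ be the result of the split, and $\mcQ'$ the result of the merge, allowing $\mcQ'=\{V\}$. Since $\delta(\mcP)=\delta(\mcQ)=0$,
\begin{equation}\label{eq:key}
0\le\delta(\mcP')=\delta(\{A\cap B_j\}_j)\le\delta(\{B_j\}_j)=-\delta(\mcQ')\le0.
\end{equation}
The outer inequalities are property~1, the equalities are property~2, and the middle inequality is property~3 applied to each $B_j$. Thus $\delta(\mcP')=\delta(\mcQ')=0$. Now $\mcP'\ne\{V\}$ always, and $\mcQ'\ne\{V\}$ under the hypothesis of (b). Both claims follow from property~1.
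\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T}]
We claim that, for distinct $A,B\in\Tmax$,
\begin{equation}\label{eq:cover}
A\cap B\ne\emptyset\quad\Longrightarrow\quad A\cup B=V.
\end{equation}
Suppose that $A$ meets $B$ and some user $v$ lies in neither. Take optimal partitions $\mcP\ni A$ and $\mcQ\ni B$. Split the block of $\mcQ$ containing $v$ into its non-empty intersections with the blocks of $\mcP$. The new partition is optimal by Proposition~\ref{pro:sm}(a), with $\mcP$ and $\mcQ$ interchanged. It still has $B$ as a block. Its block containing $v$ lies in the block of $\mcP$ containing $v$, and so is disjoint from $A$. By Proposition~\ref{pro:sm}(b), merging its blocks that meet $A$ gives an optimal partition. The merged block contains $A\cup B$, contradicting maximality. This proves \eqref{eq:cover}.

Suppose that some pair $A,B\in\Tmax$ covers $V$. Any third member $C$ is not contained in $B$, so it meets $A$, and $A\cup C=V$ by \eqref{eq:cover}. Thus exchanging either member of a covering pair for a third member gives a covering pair. At most two exchanges reach any pair, so every pair covers $V$. This is (ii).

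If no pair covers $V$, then \eqref{eq:cover} shows that $\Tmax$ is a partition of $V$. Every optimal partition refines it by definition. Start from any optimal partition and, for each $A\in\Tmax$ in turn, merge the blocks that meet $A$. Their union is $A\ne V$, so Proposition~\ref{pro:sm}(b) preserves optimality at each step. The end result is $\Tmax$, which gives (i).
\end{proof}

\section{The fundamental partition and excess edges}\label{sec:C}

\begin{proof}[Proof of Corollary~\ref{cor:excess}]
Choose $\mcP^*\in\Pi^*$ with the most blocks. If one of them met two blocks of another optimal partition, Proposition~\ref{pro:sm}(a) would give an optimal partition with more blocks. Hence $\mcP^*$ refines every optimal partition.

Applying \eqref{eq:affine} to $\RY_V$ gives, for $0<\epsilon<a$,
\[
I_{\mcP}(\RY_V^{S,a-\epsilon})=I_{\mcP}(\RZ_V)-\epsilon\,\sigma_{\mcP}(S).
\]
For small $\epsilon$ the minimum is again attained in $\Pi^*$, so $\rho_S^-=\max_{\mcP\in\Pi^*}\sigma_{\mcP}(S)$. This vanishes iff $S$ lies within a block of every optimal partition, that is, within a block of $\mcP^*$.
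\end{proof}

\end{document}
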